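# Least Droop for Oscillation Damping in Weakly-Connected Power Networks: Exact Limits for Every Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency shaping control (FS) removes the Nadir of the center of inertia (COI) frequency. It also gives all oscillatory modes a damping ratio $\zeta$ once the total inverse droop reaches $2\zeta\sqrt{m\overline\lambda}$, where $m$ is the representative inertia and $\overline\lambda$ bounds the spectrum of the scaled network Laplacian. This droop makes inverters carry sustained power and slows the modes of weak ties. We ask how much of it is necessary.

We use the linearized model with proportional buses and take $\zeta\le1/2$. We allow every linear droop-type controller whose bus response is stable, has at most $\nu$ more poles than under FS, and does not worsen the peak rate of change of the COI frequency. We prove that the infimum of the inverse droop that secures the damping ratio $\zeta$ on all networks with spectrum bounded by $\overline\lambda$ is exactly $2\zeta^{2\nu+1}\sqrt{m\overline\lambda}$. If the nonzero eigenvalues are also bounded below by $\underline\lambda$ and $\nu\ge1$, the ratio of the best guaranteed decay rate to that of FS tends to $(1+\sqrt{1-\zeta^2})\zeta^{-2\nu}$ as $\underline\lambda\to0$. Adding $\nu$ washout filters to FS approaches both limits and keeps the COI response Nadir-free. In contrast, the peak gain of FS is asymptotically minimal over all orders as $\zeta\to0$. A closed-form rule with one washout multiplies the required inverse droop by $4\zeta^2$ and the peak gain by only $1+4\zeta^2$.

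## I. Introduction

Inverters that support grid frequency must keep the COI frequency within limits and damp the oscillations between machines. FS handles the first duty by making the COI response first-order [3], [4]. Jiang et al. [1] and Wang et al. [2] recently showed how it handles the second. Under FS, the worst damping ratio is at least $\zeta$ exactly when the total inverse droop $D$ satisfies
$$D\ge2\zeta\sqrt{m\lambda_n},\tag{1}$$
where $\lambda_n$ is the largest eigenvalue of the scaled Laplacian.

However, (1) ties a steady-state quantity to the fastest mode of the network. In the test case of [1], it leaves the inverters with about 65% of every lasting power imbalance. It also slows the mode of a weak tie, which decays at a rate close to $\lambda_2/D$, where $\lambda_2$ is the Fiedler eigenvalue. It is not known how much of this cost comes from the damping requirement and how much from the simple form of FS.

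Dynamic compensation has long been used to separate transient from steady-state gain, as in washout filters [6] and dynamic droop control [4]. Staggered poles and zeros that hold damping nearly constant over a range of gains go back to Bode [7] and Oustaloup et al. [8]. Recent work certifies pole regions in power networks by matrix inequalities or local tests [9]–[11]. These methods give designs and sufficient conditions, but no lower bounds. Exact limits for an uncertain gain are available from interpolation theory [12], [13], which does not fix the controller order. Fixed-order bounds are known for the convergence rate of discrete-time consensus [14], without a damping requirement. We know of no exact limit that combines a damping ratio, a range of gains, and a given order.

This manuscript determines such limits under the proportionality assumption of [1], for controllers that do not worsen the peak COI rate of change of frequency (RoCoF). The contributions are the following.

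1. For $\zeta\le1/2$ and $\nu$ additional states, the least inverse droop that works for all networks with $\lambda_n\le\overline\lambda$ is, as an infimum, exactly $2\zeta^{2\nu+1}\sqrt{m\overline\lambda}$ (Theorem 2). The lower bound assumes neither passivity nor minimum phase.
2. For the same range of $\zeta$, we bound the decay rate that can be guaranteed over a wide spectral interval. The bound is asymptotically exact as the lower end of the interval tends to zero (Theorem 3).
3. We give a closed-form tuning rule with one washout, which also applies to heterogeneous buses (Proposition 1). Its peak gain is asymptotically minimal over all orders as $\zeta\to0$ (Proposition 2).

Section II presents the model and an example. Section III formulates the problem and reduces it to inequalities between polynomial coefficients. Section IV gives the controller, the limits, and the tuning rule. Section V evaluates them on a test case, and Section VI concludes.

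## II. Model and Motivating Example

### A. Power System Model

We use the linearized model of [1]. A connected network of $n$ buses has a weighted Laplacian $\boldsymbol L_{\rm B}$. Bus $i$ has an inverter with control law $\hat c_i(s)$ and a generator with
$$\frac1{\hat g_i(s)}=m_is+d_i+\frac{d_{{\rm t},i}}{\tau_is+1}.$$
Power disturbances $\boldsymbol p$ cause frequency deviations
$$\hat{\boldsymbol\omega}(s)=\Big(\operatorname{diag}\big(1/\hat g_i(s)-\hat c_i(s)\big)+\boldsymbol L_{\rm B}/s\Big)^{-1}\hat{\boldsymbol p}(s).\tag{2}$$

The following is assumed throughout, except in the second part of Proposition 1.

**Assumption 1 (Proportionality).** There are $r_i>0$ with $\hat g_i=\hat g_{\rm o}/r_i$ and $\hat c_i=r_i\hat c_{\rm o}$, where $\hat g_{\rm o}$ has parameters $m,d,d_{\rm t},\tau$.

Let $\boldsymbol R=\operatorname{diag}(r_i)$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\boldsymbol R^{-1/2}\boldsymbol L_{\rm B}\boldsymbol R^{-1/2}$. Then (2) splits into scalar modes [1], [5]:
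$$\hat z_1=\frac1{1/\hat g_{\rm o}-\hat c_{\rm o}},\qquad \hat z_k(s)=\frac{s\hat z_1(s)}{s+\lambda_k\hat z_1(s)}.\tag{3}$$
We call $\hat z_1$ the *bus response*. After a step imbalance $\Delta P$, the COI frequency is the step response of $\hat z_1$ times $\Delta P/\sum_ir_i$. The *total inverse droop* is $D:=1/\hat z_1(0)$.

**Inverter Dynamics 1 (Frequency Shaping [3]).** The law
$$\hat c_{\rm fs}(s)=\frac{d_{\rm t}}{\tau s+1}-(d_{\rm b}+d_{\rm t})$$
gives $\hat z_1=1/(ms+D)$ with $D=d+d_{\rm t}+d_{\rm b}$.

### B. Illustrative Example of the Droop Requirement

The modified WSCC system in [1] has $m=15.37$ s, $d+d_{\rm t}=19.37$ p.u., and $\sum_ir_i=3$. Keeping the COI frequency within 200 mHz of 60 Hz after a 0.2 p.u. imbalance takes $D=20$ p.u. The damping ratio $0.1$, however, takes $D=55.26$ p.u. under FS. Almost all of the inverter droop is therefore there to damp transients. *How much droop does a damping ratio require when the controller has a given number of states?*

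## III. Least-Droop Problem Formulation

This section defines the controllers under comparison and turns pole placement into inequalities between coefficients.

### A. Admissible Controllers and Design Goal

**Definition 1 (Admissible controller of order $\nu$).** A controller is admissible of order $\nu$ if:

- $\hat z_1$ is real rational, strictly proper, and stable, with at most $\nu+1$ poles;
- $0<D<\infty$;
- the impulse response of $\hat z_1$ is at most $1/m$ in absolute value.

Thus $\nu$ counts the states of the bus response beyond the single state under FS. FS has order $0$, and virtual inertia control has order $1$. The last condition says that the COI RoCoF never exceeds the value set by the physical inertia. Without it, $\hat z_1=1/(m's+D)$ with $m'\to0$ would need almost no droop.

For $\zeta=\cos\psi\in(0,1)$ and $\alpha\ge0$, let
$$\mathcal S_{\alpha,\psi}=\{s:\ \operatorname{Re}s\le-\alpha,\ \operatorname{Re}s\le-\zeta|s|\}.$$

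**Definition 2 ($(\alpha,\psi)$-stability on an interval).** A controller is $(\alpha,\psi)$-stabilizing on an interval $\Lambda\subset(0,\infty)$ if the poles of $s\hat z_1/(s+\lambda\hat z_1)$ lie in $\mathcal S_{\alpha,\psi}$ for all $\lambda\in\Lambda$. For $\alpha=0$, we say that it *achieves the damping ratio $\zeta$ on $\Lambda$*.

This is the oscillatory stability requirement of [1], imposed on every network whose nonzero spectrum lies in $\Lambda$. Each $\lambda\in\Lambda$ does occur, since the line weights $\lambda r_ir_j/\sum_lr_l$ make all nonzero eigenvalues equal to $\lambda$.

We seek the least $D$ for $\Lambda=(0,\overline\lambda]$, where ties may be arbitrarily weak, and the largest $\alpha$ for $\Lambda=[\underline\lambda,\overline\lambda]$. We write $\Omega:=\sqrt{\overline\lambda/m}$.

### B. Problem Simplification via Coefficient Inequalities

A *sector polynomial* is a real polynomial with positive leading coefficient and all zeros in $\mathcal S_{0,\psi}$. The coefficient of $s^k$ in $P$ is denoted $P_k$, and is zero for $k$ out of range.

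**Lemma 1 (Newton-type inequalities in a sector).** *Let $\zeta\le1/2$ and let $P$ be a sector polynomial.*

*(a) For all $k$, $P_k^2\ge4\zeta^2P_{k-1}P_{k+1}$.*

*(b) If $P=s^l+e_1s^{l-1}+e_2s^{l-2}+e_3s^{l-3}+\cdots$ with $e_1>0$, then $e_1^2\ge4\zeta^2(e_2+e_3/e_1)$.*

*Proof.* See Appendix A. ∎

For $\zeta=1/2$, part (a) is a classical log-concavity result [15]. Monov [16] obtained the constant $\zeta^2$ for binomially normalized coefficients. Exact limits require the constant $4\zeta^2$ at every index.

In all proofs of impossibility we normalize $m=\overline\lambda=1$. This replaces $\hat z_1(s)$ by $m\Omega\hat z_1(\Omega s)$, and $\lambda,D,\alpha$ by $\lambda/\overline\lambda$, $D/\sqrt{m\overline\lambda}$, $\alpha/\Omega$. Let $\epsilon\in[0,1)$ be the left endpoint of the normalized interval.

Write $\hat z_1=E/N$ with $N$ monic of degree $\nu+1$ and $\deg E\le\nu$. If $\hat z_1$ has fewer poles, multiply $E$ and $N$ by a power of $s+\alpha+1$. Put
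$$A:=sN+\epsilon E,\qquad B:=sN+E,\qquad\rho_k:=A_{k+1}/B_k.$$
If the controller is $(\alpha,\psi)$-stabilizing, then $B$ and all $A+\mu B$ with $\mu\ge0$ have their zeros in $\mathcal S_{\alpha,\psi}$. For $\epsilon=\mu=0$ this follows by continuity. Moreover,
$$A_{\nu+2}=B_{\nu+2}=1,\qquad A_{\nu+1}=B_{\nu+1},\qquad A_0=\epsilon B_0,\tag{4}$$
and all coefficients except possibly $A_0$ are positive.

The RoCoF condition gives $\hat z_1(x)\le1/x$ for $x>0$. Hence
$$x^2\big(B(x)-A(x)\big)\le A(x),\qquad x>0.\tag{5}$$
Indeed, this is trivial if $E(x)\le0$, and otherwise $x^2E(x)\le xN(x)\le A(x)$. Letting $x\to\infty$ yields
$$B_\nu-A_\nu\le1.\tag{6}$$

**Theorem 1 (One factor $\zeta^{-2}$ per state).** *Let $\zeta\le1/2$. If an admissible controller of order $\nu$ achieves the damping ratio $\zeta$ on the interval, then*
$$\rho_k\le\zeta^{-2}\rho_{k-1},\qquad k=1,\dots,\nu.$$

*Proof.* Apply Lemma 1(a) to $A+\mu B$ with $\mu=A_k/B_k$:
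$$4A_k^2\ge4\zeta^2(A_{k-1}+\mu B_{k-1})(A_{k+1}+\mu B_{k+1})\ge4\zeta^2\frac{A_k}{B_k}B_{k-1}A_{k+1}.$$
Divide by $4\zeta^2A_kB_{k-1}$. ∎

For $\epsilon=0$, the first ratio $\rho_0$ is the inverse droop $D$. The last ratios describe the high frequencies, where inertia dominates. Theorem 1 links the two ends in $\nu$ steps.

## IV. Washout Frequency Shaping and Its Optimality

We first analyze an extension of FS, then show that no admissible controller of the same order does better, and finally derive a tuning rule.

### A. $(\alpha,\psi)$-Stability Analysis

**Inverter Dynamics 2 (Washout Frequency Shaping, WFS).** For gains $\kappa_j\ge0$ and corner frequencies $\beta_j>0$, let
$$\hat c_{\rm wfs}(s):=\hat c_{\rm fs}(s)-\sum_{j=1}^\nu\frac{\kappa_js}{s+\beta_j},$$
with $D=d+d_{\rm t}+d_{\rm b}>0$. Writing $K:=D+\sum_j\kappa_j$, we have
$$\frac1{\hat z_1(s)}=ms+K-\sum_{j=1}^\nu\frac{\kappa_j\beta_j}{s+\beta_j}.\tag{7}$$

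**Lemma 2 (Tests for WFS).** *WFS is admissible of order $\nu$, and its COI step response is monotone. Let $\zeta\in(0,1)$.*

*(a) It achieves the damping ratio $\zeta$ on $(0,\overline\lambda]$ if*
$$\Psi(y):=K-2\zeta my-\sum_j\frac{\kappa_j\beta_j^2}{y^2-2\zeta\beta_jy+\beta_j^2}\ge0\qquad\text{for }0\le y\le\Omega.\tag{8}$$

*(b) Every mode with $\lambda\ge\underline\lambda$ has its poles in $\operatorname{Re}s\le-\alpha$ if $0<\alpha<\min_j\beta_j$ and*
$$K-2m\alpha\ge\sum_j\frac{\kappa_j\beta_j^2}{(\beta_j-\alpha)^2},\qquad\alpha\Big(K-m\alpha-\sum_j\frac{\kappa_j\beta_j}{\beta_j-\alpha}\Big)\le\underline\lambda.\tag{9}$$

*Proof.* See Appendix B. ∎

### B. Exact Limits on Droop and Decay Rate

Define
$$D_\nu^\star:=2\zeta^{2\nu+1}\sqrt{m\overline\lambda}.$$

**Theorem 2 (Least inverse droop).** *Let $0<\zeta\le1/2$ and $\nu\ge0$.*

- *Every admissible controller of order $\nu$ that achieves the damping ratio $\zeta$ on $(0,\overline\lambda]$ has $D\ge D_\nu^\star$. The inequality is strict if $\nu\ge1$.*
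- *For every $D>D_\nu^\star$, some WFS controller of order $\nu$ with total inverse droop $D$ achieves this damping ratio on $(0,\overline\lambda]$.*

*Proof.* See Appendix C. ∎

Condition (1) is the case $\nu=0$. Each further state multiplies the requirement by exactly $\zeta^2$. Since WFS is Nadir-free, insisting on Nadir elimination does not change the limit. If $d_{\rm b}\ge0$ is required, the infimum of the inverter inverse droop is $\max(0,D_\nu^\star-d-d_{\rm t})$.

The factor has a root locus interpretation. Near a slow washout, the loop gain is close to a multiple of $(s+\beta)/(s(s+q\beta))$, where $q$ is the fraction of the inverse droop that the washout leaves in place. Its locus contains the circle with center $-\beta$ and radius $\beta\sqrt{1-q}$. This circle fits in the damping sector exactly when $q\ge\zeta^2$. By Theorem 2, no other use of a state does better.

**Remark 1 (Range of $\zeta$).** Some restriction on $\zeta$ is necessary. Take $m=1$, $\overline\lambda=0.09$, and $\hat z_1=(s+2)/(s+1)^2$, whose impulse response is $(1+t)e^{-t}\le1$. For $0<\lambda<0.09$, the cubic $s(s+1)^2+\lambda(s+2)$ is positive at $0$ and $-1$ and negative at $-0.4$. Its zeros are therefore real and negative. Yet $D=0.5$ is below $D_1^\star=0.6\zeta^3$ for $\zeta$ close to $1$.

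Theorem 2 places no demand on the decay rate. We now impose one, and let the designer use a lower bound on the Fiedler eigenvalue.

**Theorem 3 (Largest decay rate).** *Let $0<\zeta\le1/2$, $\nu\ge1$, and*
$$\alpha_\nu^\star:=\Big(1+\sqrt{1-\zeta^2}\Big)\frac{\underline\lambda}{D_\nu^\star}.$$

- *If $\overline\lambda/\underline\lambda\ge2^{\nu+4}/\zeta$, every admissible controller of order $\nu$ that is $(\alpha,\psi)$-stabilizing on $[\underline\lambda,\overline\lambda]$ has $\alpha<\alpha_\nu^\star$.*
- *For each $\delta\in(0,1)$ and all sufficiently small $\underline\lambda$, some WFS controller of order $\nu$ with $D\le(1+\delta)D_\nu^\star$ is $((1-\delta)\alpha_\nu^\star,\psi)$-stabilizing on $[\underline\lambda,\overline\lambda]$. It also achieves the damping ratio $\zeta$ on all of $(0,\overline\lambda]$.*

*Proof.* See Appendix D. ∎

By [1, Theorem 2], the best decay rate of FS subject to (1) is $(1+o(1))\underline\lambda/D_0^\star$ as $\underline\lambda\to0$. In this limit, the first additional state multiplies the rate by $(1+\sqrt{1-\zeta^2})/\zeta^2$, and each later one by $1/\zeta^2$. If $D_\nu^\star<d+d_{\rm t}$, the designs that approach the limits have $d_{\rm b}<0$.

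### C. Tuning Guidance

The designs that approach $D_\nu^\star$ use widely separated corner frequencies. Giving up a factor of four against $D_1^\star$ yields an explicit rule.

**Proposition 1 (One-washout rule).** *Let $\zeta\in(0,1)$ and set*
$$\beta_1=2\zeta\Omega,\qquad K=(1+4\zeta^2)D_0^\star,\qquad\kappa_1=K-D.\tag{10}$$
*For every $D\in[4\zeta^2D_0^\star,K]$, WFS achieves the damping ratio $\zeta$ on $(0,\overline\lambda]$.*

*Without Assumption 1, suppose that $\boldsymbol L_{\rm B}\preceq\Omega^2\operatorname{diag}(m_i)$ and that each bus runs WFS satisfying (8) with its own parameters. Then every non-real pole of (2) has damping ratio at least $\zeta$.*

*Proof.* See Appendix E. ∎

Within the stated range, one can therefore choose $D$ from frequency security alone and then read the washout from (10).

### D. Peak Gain Comparison with FS

Define the *peak gain* of a bus as $\sup_{\operatorname{Re}s\ge0}|1/\hat z_1(s)-ms|$. It equals $D$ under FS and $K$ under WFS. Rule (10) lowers the steady-state gain but slightly raises the peak gain. For small $\zeta$, no controller can lower the peak gain appreciably.

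**Proposition 2 (Least peak gain).** *For each $g<1$ there is $\zeta_0>0$, depending only on $g$, with the following property. If $\zeta\le\zeta_0$, every admissible controller of any order that achieves the damping ratio $\zeta$ on $(0,\overline\lambda]$ has peak gain at least $gD_0^\star$.*

*Proof.* See Appendix F. ∎

## V. Numerical Illustrations

We evaluate the formulas on the representative parameters of Section II-B, for which $\sqrt{m\overline\lambda}\approx276.3$. No time-domain simulation is involved.

For $\zeta=0.1$, rule (10) gives $\beta_1\approx3.60$ rad/s and $K\approx57.47$ p.u., and allows $D$ down to about $2.21$ p.u. We take $D=20$ p.u., as frequency security requires, so $\kappa_1\approx37.47$ p.u. With $\alpha=0.3$, the first test in (9) reads $48.2\ge44.6$, and the second holds for $\underline\lambda\ge3.6$.

| | FS as tuned in [1] | WFS with (10) |
|---|---|---|
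| Guaranteed damping ratio | 0.1 | 0.1 |
| COI Nadir | none | none |
| Steady-state frequency deviation | 72 mHz | 200 mHz |
| Inverter inverse droop $d_{\rm b}$ | 35.89 p.u. | 0.63 p.u. |
| Inverter share of a lasting imbalance | 65% | 3% |
| Peak gain | 55.26 p.u. | 57.47 p.u. |
| Decay rate 0.3 guaranteed for | $\lambda_2\ge15.2$ | $\lambda_2\ge3.6$ |

At $\zeta=0.1$, one state already brings the limit of Theorem 2 far below what frequency security needs. The limit becomes binding for stricter damping requirements:

| $\zeta$ | $D_0^\star$ | $D_1^\star$ | $D_2^\star$ | Least order that allows $D=20$ p.u. |
|---|---|---|---|---|
| 0.1 | 55.3 | 0.553 | 0.0055 | 1 |
| 0.3 | 165.8 | 14.9 | 1.34 | 1 |
| 0.5 | 276.3 | 69.1 | 17.3 | 2 |

## VI. Conclusions and Outlook

For proportional buses, admissible controllers, and $\zeta\le1/2$, each additional state lowers the inverse droop needed for a network-independent damping ratio by exactly the factor $\zeta^2$. Washout filters approach this limit and, for very weak ties, the best decay rate, while keeping the COI response Nadir-free. For small $\zeta$, additional states cannot appreciably lower the peak gain. Open questions include the exact limits for $\zeta>1/2$, the best decay rate for narrow spectral intervals, and lower bounds when buses use different controllers.

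## Appendix

Throughout, $c:=2\zeta$.

### A. Proof of Lemma 1

Here $c\le1$. Up to a positive constant, a sector polynomial is a product of at most one linear factor and of quadratics $s^2+us+v$ with $u,v\ge0$ and $u^2\ge c^2v$.

*(a)* By continuity, assume $P(0)\ne0$. The claim is trivial in degree at most one. For the induction step, rescale $s$ so that $P=(s^2+us+1)Q$ with $u\ge c$. Rescaling does not affect the inequalities.

Let $(v,w,x,y,z)=(Q_{k-3},\dots,Q_{k+1})$. By induction,
$$c^2vx\le w^2,\qquad c^2wy\le x^2,\qquad c^2xz\le y^2.$$
All minors of the Hurwitz matrix of a real stable polynomial with positive coefficients are nonnegative [17]. Its $2\times2$ minors give $vy\le wx$ and $wz\le xy$.

We also have $c^2vz\le wy$. This is trivial if $vz=0$. Otherwise all five numbers are positive, and we multiply $vy\le wx$ by $c^2xz\le y^2$.

Now $P_{k-1}=v+uw+x$, $P_k=w+ux+y$, and $P_{k+1}=x+uy+z$. Expanding gives
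$$\begin{aligned}P_k^2-c^2P_{k-1}P_{k+1}={}&(w^2-c^2vx)+(y^2-c^2xz)+(wy-c^2vz)\\&+u(2wx-c^2wx-c^2vy)+u(2xy-c^2xy-c^2wz)\\&+(u^2-c^2)(x^2-c^2wy)+(1-c^4)wy.\end{aligned}$$
Every term is nonnegative.

*(b)* Multiply $P$ by $s$ if its degree is odd, and write it as $\prod_i(s^2+u_is+v_i)$. With $X=\sum_{i<j}u_iu_j$,
$$e_1=\sum_iu_i,\qquad e_2=\sum_iv_i+X,\qquad e_3=\sum_{i\ne j}v_iu_j+\sum_{i<j<l}u_iu_ju_l.$$
Since $c^2v_i\le u_i^2$ and $c\le1$, we get $c^2e_2\le e_1^2-X$ and $c^2e_3\le e_1X$. Divide the second inequality by $e_1$ and add. ∎

### B. Proof of Lemma 2

Merge equal corner frequencies and drop zero gains. The poles of (7) cut the real axis into intervals, on each of which (7) increases from $-\infty$ to $+\infty$ with positive slope. Its value at $0$ is $D>0$. So all poles of $\hat z_1$ are simple and negative, with positive residues summing to $1/m$. The impulse response thus lies in $(0,1/m]$, which proves admissibility and monotonicity.

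Let $F(s):=s/\hat z_1(s)$. The modal poles are the roots of $F(s)+\lambda=0$.

*(a)* Raising $D$ slightly makes $\Psi$ positive, and the sector is closed. So we may assume $\Psi>0$ on $[0,\Omega]$.

For small $\lambda>0$, the roots are close to the simple real zeros of $F$, so they are real. They are negative because $F\ge0$ on $[0,\infty)$. As $\lambda$ grows, they move continuously and never reach $0$. A root can therefore leave the sector only through a non-real point $s$ with $\operatorname{Re}s=-\zeta|s|$.

At such a root, the imaginary part of $1/\hat z_1(s)+\lambda/s=0$ gives
$$\frac\lambda{|s|^2}=m+\sum_j\frac{\kappa_j\beta_j}{|s+\beta_j|^2}\ge m.$$
Hence $|s|\le\Omega$ if $\lambda\le\overline\lambda$. But then $\operatorname{Im}F(s)=\Psi(|s|)\operatorname{Im}s\ne0$, contradicting $F(s)=-\lambda$.

*(b)* With $u=s+\alpha$,
$$\frac{F(s)+\lambda}u=\frac{F(-\alpha)+\lambda}u+F'(-\alpha)+mu+\sum_j\frac{\kappa_j\beta_j^2}{(\beta_j-\alpha)^2}\,\frac u{u+\beta_j-\alpha}.$$
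Conditions (9) say that $F'(-\alpha)\ge0$ and $F(-\alpha)+\underline\lambda\ge0$. For $\operatorname{Re}u>0$, the right side therefore has positive real part and cannot vanish. ∎

### C. Proof of Theorem 2

We use the normalization of Section III-B. The following lemma is stated with enough slack to serve in Appendix D as well.

**Lemma 3 (High-frequency end).** *In the setting of Theorem 1, let $\nu\ge1$. The following conditions cannot all hold:*
$$\rho_\nu\le c,\qquad\rho_{\nu-1}\le\frac13,\qquad A_k\le\frac{B_{k-1}}3+\frac{B_k}{64}\quad(0\le k\le\nu-1).\tag{11}$$

*Proof.* Suppose they do. Put $e_1=B_{\nu+1}=A_{\nu+1}$, $e_2=B_\nu$, $e_3=B_{\nu-1}$, and $a=A_\nu$. By (11) and (6),
$$e_1\le ce_2\le e_2,\qquad e_3\ge3a\ge3(e_2-1).$$
Lemma 1(b) gives $c^2e_2^2\ge e_1^2\ge c^2(e_2+e_3/e_2)$, that is,
$$e_2^2(e_2-1)\ge e_3>0.$$
Thus $e_2>1$, and $e_3\ge3(e_2-1)$ then gives $e_2\ge\sqrt3$.

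Next, (5) at $x=2$ says $\sum_k(4B_k-5A_k)2^{k-\nu}\le0$. By (11), the terms with $k\le\nu-1$ sum to at least
$$\Big(2-\frac5{128}\Big)e_3+\Big(4-\frac5{64}-\frac{10}3\Big)\sum_{k\le\nu-2}B_k2^{k-\nu}\ge\Big(6-\frac{15}{128}\Big)a.$$
The other three terms sum to $-4-2e_1+4e_2-5a$. Therefore
$$0\ge-4+2e_2+\frac{113}{128}a\ge-2+\Big(2+\frac{113}{128}\Big)(\sqrt3-1)>0.1,$$
a contradiction. ∎

*Necessity.* For $\nu=0$, we have $\hat z_1=1/(m's+D)$ with $m'\ge1$. The damping ratio at $\lambda=1$ requires $D\ge c\sqrt{m'}\ge c$.

For $\nu\ge1$, take $\epsilon=0$, so that $A_0=0$ and $\rho_0=N(0)/E(0)=D$. If $D\le c\zeta^{2\nu}$, Theorem 1 gives $\rho_k\le c\zeta^{2(\nu-k)}$. Hence $\rho_\nu\le c$, and $\rho_k\le1/4$ for $k<\nu$. This contradicts Lemma 3.

*Sufficiency.* Return to the original units. We show by induction that each $D>D_\nu^\star$ has a WFS design of order $\nu$ with $\Psi>0$ on $[0,\Omega]$. For $\nu=0$, this holds because $\Psi(y)=D-2\zeta my$.

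For $\nu\ge1$, since $D_\nu^\star=\zeta^2D_{\nu-1}^\star$, we can choose
$$\max(D,D_{\nu-1}^\star)<D'<D/\zeta^2.\tag{12}$$
Take a design of order $\nu-1$ with inverse droop $D'$ and test function $\Psi_{\rm old}>0$. Keeping $K$ fixed, add a washout with gain $\kappa=D'-D$ and corner frequency $\beta$. The inverse droop becomes $D$, and the test function drops by
$$\frac{\kappa\beta^2}{(y-\zeta\beta)^2+(1-\zeta^2)\beta^2}\le\frac\kappa{1-\zeta^2}<D'=\Psi_{\rm old}(0).$$
So the new test function is positive on some interval $[0,y_0]$ with $y_0>0$ independent of $\beta$. On $[y_0,\Omega]$, the drop tends to zero uniformly as $\beta\to0$. Every sufficiently small $\beta$ therefore works, and Lemma 2(a) applies. ∎

### D. Proof of Theorem 3

Put $\chi=1+\sqrt{1-\zeta^2}$ and $t=2-\chi$. Then $\zeta^2=t\chi$, $\chi>1.86$, and $t<0.14$. For the upper bound, use the normalization of Section III-B, with $\epsilon=\underline\lambda/\overline\lambda$ and $\alpha>0$, and put $\eta=\epsilon/\alpha$.

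By the Gauss–Lucas theorem, $B^{(j)}$ and $A^{(j)}+\mu B^{(j)}$ have no zeros in $\operatorname{Re}s>-\alpha$, for $j\le\nu$ and $\mu\ge0$. So $f=\sqrt{A^{(j)}/B^{(j)}}$ maps this half-plane into the right half-plane. As in the gain margin argument of [12], the Schwarz–Pick lemma gives $|f'(0)|\le f(0)/\alpha$. Hence
$$\frac{A_{j+1}}{A_j}-\frac{B_{j+1}}{B_j}\le\frac2{(j+1)\alpha}.\tag{13}$$

**Lemma 4 (Low-frequency end).** *If $A_1/B_1\ge2A_0/B_0$, then $\rho_1\le\chi\eta/\zeta^2$.*

*Proof.* Write
$$\tilde A(s)=\frac{A(\alpha s)}{A_0}=1+a_1s+a_2s^2+a_3s^3+\cdots,\qquad\tilde B(s)=\frac{B(\alpha s)}{B_0}=1+bs+\cdots.$$
The hypothesis is $a_1\ge2b$, and the claim is $\zeta^2a_2\le\chi b$. By (13), $u:=a_1-b\le2$.

Take $\mu=a_1/b-2\ge0$. Then $(\tilde A+\mu\tilde B)/(1+\mu)=1+e_1s+e_2s^2+\cdots$ has $e_1=2b$, $e_2\ge a_2b/u$, and $e_3\ge a_3b/u$. Its reversal is a sector polynomial, because inversion preserves the nonzero points of the sector. Lemma 1(b) gives
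$$\zeta^2\Big(a_2+\frac{a_3}{2b}\Big)\le ub.\tag{14}$$
This proves the claim if $u\le\chi$. Assume from now on that $u>\chi$.

Write $\tilde A=\prod_i(1+x_is)$. The decay requirement puts each $x_i$ in the disc $|x-\frac12|\le\frac12$. On its boundary $x=e^{\mathrm i\varphi}\cos\varphi$,
$$\operatorname{Re}(x-x^2)=2\sin^2\varphi\cos^2\varphi,\qquad\operatorname{Re}(x^2-x^3)=(3-4\sin^2\varphi)\sin^2\varphi\cos^2\varphi.$$
By the maximum principle, the power sums $p_l=\sum_ix_i^l$ satisfy $p_1-p_2\ge0$ and
$$p_2-p_3\le\tfrac32(p_1-p_2)\le a_1(p_1-p_2).$$
Substituting $p_1=a_1$, $p_2=a_1^2-2a_2$, and $p_3=a_1^3-3a_1a_2+3a_3$ gives
$$2a_2\ge a_1(a_1-1),\qquad3a_3\ge(a_1-2)a_2.\tag{15}$$

We next show that $b\ge t$. Otherwise, let $h=t-b>0$. Since $0<b<1$, the function $(u+b)(u+b-1)/u$ increases with $u$. So (14) and (15) give
$$b\ge\frac{t\chi(u+b)(u+b-1)}{2u}\ge\frac{t(2-h)(1-h)}2\ge t-\tfrac32th>t-h=b,$$
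which is impossible.

From $b\ge t$ and $u\le2$, we get
$$\frac{a_1-2}b=1-\frac{2-u}b\ge\frac{u-\chi}t.$$
By (15) and $6t<\chi$,
$$1+\frac{a_3}{2ba_2}\ge1+\frac{u-\chi}{6t}\ge\frac u\chi.$$
Inserting this in (14) gives $\zeta^2a_2\le\chi b$. ∎

*Upper bound.* We have $\epsilon\le\zeta2^{-\nu-4}$. Suppose that $\alpha\ge\alpha_\nu^\star$, which means $\eta\le c\zeta^{2\nu}/\chi$.

Let $j$ be the least index with $A_{j+1}/B_{j+1}\ge2A_j/B_j$. It exists and satisfies $j\le\nu$, since otherwise (4) would give $1<2^{\nu+1}\epsilon$. Minimality and (13) yield
$$A_k\le2^k\epsilon B_k\quad(k\le j),\qquad\rho_j=\frac{A_j}{B_j}\frac{A_{j+1}}{A_j}\le\frac{2^{j+2}}{j+1}\eta.\tag{16}$$
For $j\ge1$, this implies $\rho_j\le4^j\eta\le\zeta^{-2j}\eta$. There are three cases.

1. *$j=\nu$.* Then $\rho_\nu\le c/\chi$. Lemma 1(a) gives $c^2B_\nu\le B_{\nu+1}^2\le c^2B_\nu^2/\chi^2$, so $B_\nu>3$. But (6) and (16) give $B_\nu-1\le A_\nu\le B_\nu/32$, a contradiction.

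2. *$1\le j\le\nu-1$.* Theorem 1 gives $\rho_k\le c\zeta^{2(\nu-k)}$ for $j\le k\le\nu$. Also, (16) gives $A_k\le B_k/64$ for $k\le j$. Thus (11) holds, contradicting Lemma 3.

3. *$j=0$.* Lemma 4 and Theorem 1 give $\rho_k\le c\zeta^{2(\nu-k)}$ for $1\le k\le\nu$, and $A_0\le B_0/64$. To contradict Lemma 3, it remains to show $\rho_0\le1/3$.

   If $\nu\ge2$, (16) gives $\rho_0\le4\eta<1/4$.

   If $\nu=1$, then $A_2=B_2\le cB_1\le B_2^2/c$, so $A_2\ge c$. One zero of the monic cubic $A$ therefore has modulus at least $c/3$, and the other two have modulus at least $\alpha$. Hence
   $$\rho_0=\epsilon\frac{A_1}{A_0}\le2\eta+\frac{3\epsilon}c\le\frac1{2\chi}+\frac3{64}<\frac13.$$

*Attainment.* Return to the original units. Take the design of Appendix C with parameters $D$, $D'$, and $\kappa=D'-D$. It achieves the damping ratio on $(0,\overline\lambda]$ whenever its last corner frequency $\beta$ is small enough. Fix $0<\sigma<1-\sqrt{\kappa/D'}$ and set
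$$\alpha=\frac{\underline\lambda}{D'-\kappa/(1-\sigma)},\qquad\beta=\alpha/\sigma.$$
Both tend to zero with $\underline\lambda$.

In the first test of (9), the left side minus the right side tends to $D'-\kappa/(1-\sigma)^2>0$. In the second, the bracket is at most $D'-\kappa/(1-\sigma)$. So both tests hold for small $\underline\lambda$.

As $\sigma\uparrow1-\sqrt{\kappa/D'}$, the ratio $\alpha/\underline\lambda$ tends to $(1+\sqrt{\kappa/D'})/D$. As $D\downarrow D_\nu^\star$, (12) forces $\kappa/D'\to1-\zeta^2$, so this tends to $\chi/D_\nu^\star$. Choosing $D$, then $\sigma$, and then $\underline\lambda$ completes the proof. ∎

### E. Proof of Proposition 1

Write $\beta=\beta_1$, so that $D_0^\star=m\beta$. For $D=c^2m\beta$, we have $\kappa_1=m\beta$, and expansion gives
$$\Psi(y)=\frac{m\,(y-c\beta)^2(\beta-cy)}{y^2-c\beta y+\beta^2}.$$
This is nonnegative for $y\le\beta/c=\Omega$. Raising $D$ at fixed $K$ lowers $\kappa_1$ and so raises $\Psi$. Lemma 2(a) gives the first claim.

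For the second, let $F_i(s)=s(1/\hat g_i-\hat c_i)$. At a non-real pole $s$ of (2), the matrix $\operatorname{diag}(F_i(s))+\boldsymbol L_{\rm B}$ has a null vector $\boldsymbol\xi\ne0$. Hence
$$\sum_i|\xi_i|^2F_i(s)+\lambda=0,\qquad\lambda:=\boldsymbol\xi^*\boldsymbol L_{\rm B}\boldsymbol\xi.$$
This is the modal equation of a WFS bus with inertia $m=\sum_i|\xi_i|^2m_i$ and test function $\sum_i|\xi_i|^2\Psi_i\ge0$, and $0\le\lambda\le m\Omega^2$. If $\lambda=0$, all its roots are real. So $\lambda>0$, and Lemma 2(a) puts $s$ in the sector. ∎

### F. Proof of Proposition 2

Normalize $m=\overline\lambda=1$ and write $F(s)=s/\hat z_1(s)=s^2+sY(s)$. If the claim fails for some $g\in(0,1)$, there is a sequence of controllers with $\zeta\to0$ and $|Y|\le2g\zeta$ on $\operatorname{Re}s\ge0$. Fix $w\in(g,1)$, and then $x>g$ so large that
$$\frac{x-g}{w+x}>\frac gw.\tag{17}$$

Let $\phi=\arcsin\zeta$. The half-plane $H=\{s:\operatorname{Re}(se^{-\mathrm i\phi})>0\}$ misses the sector. So $1+1/F=B/A$ is holomorphic on $H$ and omits $(-\infty,0]$. Therefore $v=\pi+\operatorname{Arg}(1+1/F)$ is positive and harmonic on $H$.

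The points $s_y=\mathrm iw+y\zeta e^{\mathrm i\phi}$, $0\le y\le x$, lie on one normal to $\partial H$, at distance $(w+y)\zeta$ from it. Harnack's inequality gives
$$\frac{v(s_x)}{w+x}\le\frac{v(s_0)}w.\tag{18}$$

Uniformly in $y$ and along the sequence,
$$F(s_y)=-w^2+\mathrm iw\big(2y\zeta+Y(s_y)\big)+O(\zeta^2).$$
For small $\zeta$, we have $\operatorname{Re}F(s_y)\in(-1,0)$. The damping requirement then forces $\operatorname{Im}F(s_y)\ne0$. This imaginary part is positive at $y=x$, hence for all $y$. It follows that
$$v(s_y)=\frac{2y\zeta+\operatorname{Re}Y(s_y)}{w(1-w^2)}+O(\zeta^2).$$
Insert this in (18), use $|Y|\le2g\zeta$, divide by $\zeta$, and let $\zeta\to0$. The result is $(x-g)/(w+x)\le g/w$, contradicting (17). ∎
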